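# Broadcasting on trees near criticality with $D$-level quantum messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform bit is broadcast down a $d$-ary tree through binary symmetric channels with crossover probability $\delta_c-\tau$, just below the reconstruction threshold. The root is then estimated by one pass of messages from the leaves. We determine the accuracy of this procedure when each message is a noiseless $D$-level quantum system and all vertices of the same height use the same rule. For all small $\tau$ and all $D\ge2$, the best limiting advantage over a random guess is $\Theta(\tau^{D/(2D-2)})$, with constants depending only on $d$. The critical exponent therefore depends on the memory: it takes the values $1,\frac34,\frac23,\dots$ and approaches the exponent $\frac12$ of belief propagation. Consequently, $\log_2\ln(1/\tau)+O(1)$ qubits per message are necessary and sufficient for an advantage of order $\sqrt\tau$.

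## I. Introduction

Fix $d\ge2$ and consider the rooted $d$-ary tree. The root carries a uniform spin $X_0\in\{\pm1\}$. Every other vertex receives the spin of its parent, flipped independently with probability $\delta$. Let $X_{L_h}$ be the spins at depth $h$, and let $P_e(\delta)$ be the limit, as $h\to\infty$, of the least probability of error in estimating $X_0$ from $X_{L_h}$. Then $P_e<\frac12$ exactly when $\delta<\delta_c=\frac12(1-d^{-1/2})$ [1]–[3].

Gu, Roozbehani and Polyanskiy [4] asked for the exponent of $\frac12-P_e(\delta_c-\tau)$ as $\tau\downarrow0$. The bounds then available placed it between $\frac12$ and $1$. They conjectured $\frac12$, and Yu and Polyanskiy [5] proved this.

Another observation in [4] is our starting point. If the channel to each subtree is replaced at every level by a binary symmetric channel with the same $\chi^2$-information, the resulting two-level recursion still has the exact threshold. The replacement is valid in the less-noisy order, but no vertex can perform it. Indeed, Jain, Koehler, Liu and Mossel [6] proved that classical messages need $\Theta(\log\frac1\tau)$ bits to beat a random guess at all. Quantum mechanics offers other systems with few levels, and these can be sent along an edge. We ask how much $\chi^2$-information they can carry up the tree, and what critical exponent results.

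**Definition 1.** A *$D$-level scheme* of depth $H$ consists of two states $\rho_0^\pm$ on $\mathbb C^D$ and quantum channels $\Phi_1,\dots,\Phi_H$ from $(\mathbb C^D)^{\otimes d}$ to $\mathbb C^D$. All of these may depend on $\delta$. A leaf with spin $\pm1$ sends $\rho_0^\pm$. A vertex of height $h$ applies $\Phi_h$ to the messages of its children. Given the spin of the sender, the message states are thus
$$\rho_{h+1}^\pm=\Phi_{h+1}\Big(\big((1-\delta)\rho_h^\pm+\delta\rho_h^\mp\big)^{\otimes d}\Big).$$
The best measurement at the root errs with probability $\frac12-\frac14\|\rho_H^+-\rho_H^-\|_1$ [7]. We denote by $P_e^{(D)}(\delta)$ the limit, as $H\to\infty$, of its infimum over schemes.

The limit exists by monotonicity, since $\rho_1^\pm$ can serve as the leaf states of a shorter scheme. Diagonal states and classical channels give the model analyzed in [6], which also uses one rule per level.

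**Theorem 1.** For every $d\ge2$ there are $c_1,c_2,\tau_0>0$ such that, for all $D\ge2$ and $0<\tau\le\tau_0$,
$$c_1\,\tau^{\frac{D}{2(D-1)}}\ \le\ \tfrac12-P_e^{(D)}(\delta_c-\tau)\ \le\ c_2\,\tau^{\frac{D}{2(D-1)}}.$$

The two exponents considered in [4] are the ends of this family. The ratio to $\sqrt\tau$ is of order $\tau^{1/(2D-2)}$, so we also obtain the following.

**Corollary 1.** Fix $d$ and a sufficiently small $a>0$. As $\tau\downarrow0$, the least number of qubits per message giving an advantage of at least $a\sqrt\tau$ is $\log_2\ln(1/\tau)+O(1)$.

The paper makes three contributions.

1. We construct a scheme attaining the lower bound, uniformly in $D$ (Section II).
2. We bound from below the error made by any $D$-outcome measurement of a sum of many small independent observables (Section III).
3. We apply this bound to blocks of levels of adaptive length, which gives the matching converse with no logarithmic loss (Section IV).

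The exponent has a simple explanation. There are two quantum versions $F\le G$ of $\chi^2$-information, which coincide for classical messages. The tree supplies $G=O(\tau)$, while the root can use only $F$. Compression to $D$ levels destroys a fraction of about $(F/G)^{D-1}$ of $F$ per level, and branching restores a fraction of order $\tau$. The two effects balance at $F\approx\tau^{1+1/(D-1)}$.

The closest earlier work is [6]. Our converse follows its idea that a nearly lossless scheme must transmit a nearly Gaussian score. For quantum messages that fact alone gives no contradiction, because the Fisher information of a pure state can be compressed without loss; see [8]. Aaronson and Drucker [9] found a related failure of a classical memory bound: quantum automata of constant size detect arbitrarily small biases of a coin. Quantum messages on trees also appear in Renes's decoder for pure-state channels [10], whereas our observations are classical.

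### A. Lemmas on $\chi^2$-information

Put $\theta=1-2\delta$ and $\lambda=d\theta^2=1+t$. Since $t=4\sqrt d\,\tau+4d\tau^2$, we may prove Theorem 1 with $t$ in place of $\tau$. We take $t>0$ small in terms of $d$, and in particular $\theta\le\frac34$ and $\lambda\le\frac65$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $d$. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $M\circ N=\frac12(MN+NM)$.

**Lemma 1.** Let $\Theta_h=\mathbb E[X_0\mid X_{L_h}]$. There is $h_0=h_0(d,t)$ such that $\mathbb E\Theta_h^2\le Ct$ and $\mathbb E\Theta_h^4\le Ct^2$ for all $h\ge h_0$.

*Proof.* By [4, proofs of Propositions 5 and 6], $\mathbb E\Theta_h^2$ is at most the $h$-th iterate, started at $1$, of $x\mapsto1-(1-\theta^2x)^d$. The positive fixed point of this map is $O(t)$.

For the fourth moment (cf. [6, Lemma 7]), combine two conditionally independent symmetric observations whose posterior means have magnitudes $a\ge b$. The new magnitude is $(a\pm b)/(1\pm ab)$ with probability $(1\pm ab)/2$. It has mean $a$ and lies in $[a-b,a+b]$. By convexity, its second and fourth moments are at most those of $a\pm b$ with a fair sign. Combining the $d$ children one at a time gives
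$$\mathbb E\Theta_{h+1}^4\le d\theta^4\,\mathbb E\Theta_h^4+3\lambda^2(\mathbb E\Theta_h^2)^2 .$$
Since $d\theta^4=\lambda^2/d\le\frac34$, the claim follows. ∎

**Definition 2.** A *pair* $(\rho,A)$ describes two states $\rho\pm A$ indexed by a uniform spin. We work on the support of $\rho$. The *score* is the Hermitian solution $S$ of $\rho\circ S=A$. Put
$$F=\operatorname{Tr}\rho S^2=\operatorname{Tr}AS,\qquad G=\|\rho^{-1/2}A\|_2^2,\qquad J=\|\rho^{-1/2}AS\|_2^2 .$$
The pair is *deep* if $\rho\pm A=\mathbb E[\varrho(X_{L_h})\mid X_0=\pm1]$ for some $h\ge h_0$ and some state-valued function $\varrho$.

The quantities $F$ and $G$ are the familiar Fisher informations of the symmetric and right logarithmic derivatives [7], [11].

**Lemma 2.** Every pair has the following properties.

1. For Hermitian $M$, we have $2\operatorname{Tr}AM-\operatorname{Tr}\rho M^2=F-\operatorname{Tr}\rho(M-S)^2$. Moreover $\|A\|_1^2\le F$, and a quantum channel cannot increase $F$.
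2. $\operatorname{Tr}\rho S=0$, $\|S\|\le1$ and $F\le G$.
3. If the pair is deep, then $G\le\min(1,Ct)$ and $J\le\min(F,Ct\sqrt F)$.

*Proof.* 1) The identity follows by expanding the square. It shows that $F$ is the maximum of the left side over $M$. For the other two claims, take $M=\|A\|_1\operatorname{sign}A$, and use the inequality $\Phi^*(M)^2\le\Phi^*(M^2)$ for the adjoint of a channel $\Phi$.

2) We have $\operatorname{Tr}\rho S=\operatorname{Tr}A=0$. If $Sv=xv$, then $\langle v,Av\rangle=x\langle v,\rho v\rangle$, so $|x|\le1$. Finally, $F=\operatorname{Tr}(\rho^{-1/2}A\cdot S\rho^{1/2})\le\sqrt{GF}$.

3) Here $\rho=\mathbb E\varrho$ and $A=\mathbb E[\Theta_h\varrho]$. The block matrix
$$\mathbb E\begin{pmatrix}\varrho&\Theta_h\varrho\\ \Theta_h\varrho&\Theta_h^2\varrho\end{pmatrix}$$
is positive semidefinite, so $A\rho^{-1}A\le\mathbb E[\Theta_h^2\varrho]\le\rho$. Hence $G\le\mathbb E\Theta_h^2$ and $J\le\mathbb E[\Theta_h^2\operatorname{Tr}\varrho S^2]\le F$. The variable $\operatorname{Tr}\varrho S^2$ lies in $[0,1]$ and has mean $F$. Cauchy–Schwarz therefore gives $J\le(F\,\mathbb E\Theta_h^4)^{1/2}$. Now apply Lemma 1. ∎

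**Lemma 3.** Let $(\rho,A)$ be deep, and define $\omega\pm B=(\rho\pm\theta A)^{\otimes d}$. Then $(\omega,B)$ is deep and $F(\omega,B)\le(1+Ct)F(\rho,A)$.

*Proof.* The new pair comes from a tree with one more level, so it is deep. For $U\subseteq\{1,\dots,d\}$, let $A_U$ be the tensor product with factors $A$ on $U$ and $\rho$ elsewhere. Then $\omega$ and $B$ are the sums of $\theta^{|U|}A_U$ over even and odd $|U|$, respectively. Put $\Lambda=\theta\sum_iS_i$, where $S_i$ acts on factor $i$. Then
$$2\operatorname{Tr}B\Lambda-\operatorname{Tr}\omega\Lambda^2=\lambda F-d(d-1)\theta^4F^2\le\lambda F .$$
Substituting $M=\Lambda+N$ in Lemma 2 gives
$$F(\omega,B)\le\lambda F+\max_{N=N^\dagger}\big\{2\operatorname{Tr}(B-\omega\circ\Lambda)N-\operatorname{Tr}\omega N^2\big\}.$$

We have $A_U\circ S_i=A_{U\cup\{i\}}$ for $i\notin U$. Thus $B-\omega\circ\Lambda$ is a combination, with bounded coefficients, of the terms $A_U\circ S_i$ with $|U|\ge2$. For such a term, $\|(\rho^{\otimes d})^{-1/2}A_US_i\|_2^2$ equals $G^{|U|}F$ or $G^{|U|-1}J$, and both are at most $GF$. Therefore
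$$|\operatorname{Tr}(B-\omega\circ\Lambda)N|\le C\big(GF\operatorname{Tr}\rho^{\otimes d}N^2\big)^{1/2}.$$
Since $\omega\ge4^{-d}\rho^{\otimes d}$, the maximum is at most $CGF\le CtF$. ∎

## II. A scheme from truncated linear optics

In this section we prove the lower bound of Theorem 1. The message is a harmonic oscillator restricted to its lowest $D$ levels.

**Proposition 1.** For all small $t$ and all $D\ge2$, we have $\frac12-P_e^{(D)}\ge c\,t^{D/(2D-2)}$.

*Proof.* We may assume $D\le\ln(1/t)$. For larger $D$, use the scheme with $\lfloor\ln(1/t)\rfloor$ levels, whose advantage is then at least $c\sqrt t$.

*Good states.* Let $a|n\rangle=\sqrt n\,|n-1\rangle$ and $\Pi|n\rangle=(-1)^n|n\rangle$. For a real density matrix $\rho$ supported on finitely many levels, put
$$m_{jk}=\operatorname{Tr}\rho\,a^{\dagger j}a^k,\qquad e_{jk}=\sqrt{j!\,k!}\,\langle j|\rho|k\rangle .$$
Both arrays are symmetric, and
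$$m_{jk}=\sum_{l\ge0}\frac{e_{j+l,k+l}}{l!},\qquad e_{jk}=\sum_{l\ge0}\frac{(-1)^lm_{j+l,k+l}}{l!}.\tag{1}$$

Let $\alpha>0$ be a small constant; the other constants in this proof do not depend on it. Set
$$p=\alpha t^{1/(D-1)},\qquad\mu=\tfrac12\sqrt{tp},\qquad M_n=\beta_n\frac{n!}{\lfloor n/2\rfloor!}\,p^{\lfloor n/2\rfloor}\mu^{\,n\bmod2}.$$
Here $\beta_0=\beta_1=\beta_2=1$, and $\beta_n=Q^{n-2}e^{n^2/D}$ for $n\ge3$, with $Q=20d2^d$. In particular $M_1=\mu$ and $M_2=2p$. Also
$$pM_n\le M_{n+2}\le Cp(n+2)M_n\qquad(n\le2dD).\tag{2}$$
Iterating (2), there is $q=Cp\ge p$ such that
$$\frac{2^sM_{n+2s}}{s!}\le\binom{n+s}{s}q^sM_n\qquad(n+2s\le2dD).\tag{3}$$

Call a real state $\rho$ on the levels $0,\dots,D-1$ *good* if $m_{01}=\mu$ and $|m_{jk}|\le M_{j+k}$ for all $j,k$. We will keep $\rho_h^+$ good and $\rho_h^-=\Pi\rho_h^+\Pi$ at every height. The leaves use the good state $\begin{pmatrix}1-p&\mu\\ \mu&p\end{pmatrix}$ on the levels $0,1$.

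By (1) and (3), a good state has $e_{01}=(1+O(p))\mu$. Let the root test for the vectors $(|0\rangle\pm|1\rangle)/\sqrt2$ and guess at random if neither is found. Its advantage is $e_{01}\ge\mu/2$, which is the required bound.

It remains to construct, for each good $\rho$, a channel whose output is again good. The channel has three steps. Each is covariant under parity, so it suffices to follow the spin $+1$.

*Step 1: interference.* Let $g=\gamma/(d\theta)$, where $\gamma\in[1-\frac t8,1+\frac t8]$ is chosen at the end. Then $dg^2=\gamma^2/\lambda\le1-\frac t2$. Adjoin a mode $a_0$ in its ground state, apply a passive interferometer, and keep only the output mode
$$g(a_1+\dots+a_d)+\sqrt{1-dg^2}\,a_0 .$$
The output lives on the levels up to $d(D-1)$. Each input has moments $\theta^{(j+k)\bmod2}m_{jk}$. With $n=j+k$ and $n_i=j_i+k_i$, the output therefore has moments
$$\tilde m_{jk}=g^n\sum_{\sum j_i=j,\ \sum k_i=k}\ j!\,k!\prod_{i=1}^d\frac{\theta^{\,n_i\bmod2}\,m_{j_ik_i}}{j_i!\,k_i!}.$$
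In particular $\tilde m_{01}=\gamma\mu$. For $n=2$, using $(d-1)\theta^2\mu^2\le tp/2$,
$$\tilde m_{jk}=dg^2\big(m_{jk}+(d-1)\theta^2\mu^2\big),\qquad|\tilde m_{jk}|\le2p-\tfrac12tp .\tag{4}$$

Now let $3\le n\le2dD$; higher moments vanish. Vandermonde's identity gives
$$|\tilde m_{jk}|\le d^{-n/2}\,n!\sum_{n_1+\dots+n_d=n}\ \prod_i\frac{M_{n_i}}{n_i!}.$$
The terms with a single nonzero part contribute $d^{1-n/2}M_n$.

For the other terms, fix the position of a largest part, say the first, and fix the parities of the parts. There are at most $d2^d$ such choices. We have $\sum_i(n_i-2)_+\le n-3$ and $\sum_in_i^2\le n_1n$. With $b_i=\lfloor n_i/2\rfloor$ and $x=e^{-2n/D}$, it follows that
$$\prod_i\beta_{n_i}\le Q^{-1}\beta_n\,x^{b_2+\dots+b_d}.$$
If $r$ of the parts are odd, then $\sum_ib_i=b:=\lfloor n/2\rfloor-\lfloor r/2\rfloor$. By the multinomial theorem,
$$\sum_{b_1+\dots+b_d=b}\frac{x^{b_2+\dots+b_d}}{\prod_ib_i!}=\frac{(1+(d-1)x)^b}{b!}\le\frac{(1+(d-1)x)^{n/2}\,n^{\lfloor r/2\rfloor}}{\lfloor n/2\rfloor!}.$$
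The powers of $p$ and $\mu$ equal those in $M_n$ times $(\mu^2/p)^{\lfloor r/2\rfloor}$, and $n\mu^2/p\le dDt/2\le1$. Altogether,
$$|\tilde m_{jk}|\le\zeta_nM_n\quad(n\ge3),\qquad\zeta_n:=2^{1-n/2}+\frac1{20}\Big(\frac{1+e^{-2n/D}}2\Big)^{n/2}.\tag{5}$$
The sequence $\zeta_n$ decreases. It satisfies $\zeta_n\le0.8$ for $n\ge3$, and $\zeta_n\le3(0.83)^n$ for $n\ge D/2$.

*Step 2: truncation.* Test whether the level is below $D$, and output $|0\rangle$ if it is not. Afterwards the moments with $\max(j,k)\ge D$ vanish. For any other moment with $n\ge1$, this step deletes the terms $l\ge l_0:=D-\max(j,k)$ from the first sum in (1). By (1), (3) and (5), the change is at most
$$\sum_{s\ge l_0}\frac{2^s|\tilde m_{j+s,k+s}|}{s!}\le M_n\min\Big\{2^{n+1}(2q)^{l_0},\ \zeta_n\big((1-q)^{-n-1}-1\big)\Big\}.\tag{6}$$

Put $\varepsilon=(2q)^{D-1}$, so that $\varepsilon\le C\alpha t$. The changes in $m_{01}$, $m_{11}$ and (for $D\ge3$) $m_{02}$ are at most $4\varepsilon\mu$, $16\varepsilon p$ and $8\varepsilon$, respectively.

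For $n\ge3$ the change is $O(p)M_n$. If $n\le D/2$, this follows from the first bound in (6), because $l_0\ge n$. If $n>D/2$, it follows from the second. Estimating the same series from $s=1$ shows that the truncated state satisfies
$$|e_{jk}|\le2^{n+1}M_n\qquad(n\ge1).\tag{7}$$

*Step 3: correction.* Skip this step if $D=2$. For $D\ge3$, the change in $m_{02}$ may exceed the margin in (4), and we compensate for it. Apply the rotation $\exp\big(\varphi(|2\rangle\langle0|-|0\rangle\langle2|)\big)$. Take $\varphi=-10\varepsilon$ if the original good state has $m_{02}\ge0$, and $\varphi=10\varepsilon$ otherwise. Note that now $\varepsilon=O(p^2)$.

Only entries with an index in $\{0,2\}$ change. For $j\notin\{0,2\}$, the entries $e_{j0}$ and $e_{j2}$ change by $O(\varepsilon)(|e_{j0}|+|e_{j2}|)$. We have $1-e_{00}\le m_{11}=O(p)$, and $e_{02},e_{22}=O(p)$ by (7). Hence $e_{02}$ changes by $\sqrt2\,\varphi(1+O(p))$ and $e_{22}$ changes by $O(\varepsilon p)$.

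By (1) and (7), the moments $m_{01}$, $m_{11}$ and $m_{02}$ then change by $O(\varepsilon\mu)$, $O(\varepsilon p)$ and $\sqrt2\,\varphi(1+O(p))$, respectively. For $n\ge3$, only the terms $l\le2$ in (1) are affected. Apart from $e_{22}$, which was just treated, their changes involve entries of degree $n-2$, $n$, $n+2$ or $n+4$. By (2) and (7), $m_{jk}$ changes by at most
$$C^D\frac\varepsilon pM_n\le C^Dp^{D-2}M_n=O(p)M_n .$$

*The output is good.* Take $\alpha$ small.

- Moments of degree $n\ge3$ are at most $(0.8+O(p))M_n\le M_n$ in absolute value.
- By (4), the new $m_{11}$ lies between $0$ and $2p-\frac12tp+O(\varepsilon p)\le2p$.
- Let $D\ge3$. If the original $m_{02}$ is nonnegative, then $\tilde m_{02}\in[0,2p]$, and Steps 2 and 3 together decrease it by $O(\varepsilon)$. Otherwise $\tilde m_{02}\in[-2p,\frac12tp]$, and they increase it by $O(\varepsilon)$. In both cases the result lies in $[-2p,2p]$.
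- The new $m_{01}$ is $(\gamma+O(\alpha t))\mu$ and is continuous in $\gamma$. It therefore equals $\mu$ for some allowed $\gamma$. ∎

**Remark 1.** On coherent states, Step 1 adds amplitudes, so it computes the linear statistic of Kesten and Stigum [1]. Unit gain means $d\theta g=1$, and a passive device requires $dg^2\le1$. The two conditions are compatible exactly when $d\theta^2\ge1$.

## III. Bounds on measurements with $D$ outcomes

A classical variable with $D$ values cannot approximate a Gaussian arbitrarily well. The next proposition is a quantum version of this fact. The parameter $\kappa$ accounts for noncommutativity; in the commuting case one can take $Z_i=Y_i$ and $\kappa=1$.

**Proposition 2.** There is an absolute constant $C_0$ with the following property. Let $D\ge2$, $\kappa\ge1$ and $\eta=C_0^{-D}$. Let $\sigma=\bigotimes_i\sigma_i$ be a finite product of invertible density matrices. Let $Y_i$ be Hermitian and $Z_i$ arbitrary operators on factor $i$, with
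$$\operatorname{Tr}\sigma_iY_i=\operatorname{Tr}\sigma_iZ_i=0,\qquad\sum_i\operatorname{Tr}\sigma_iY_i^2=1,\qquad\|Y_i\|\le\eta,$$
$$\sum_i\|(Y_i-Z_i)\sigma_i^{1/2}\|_2^2\le\eta^2,\qquad\sum_i\|\sigma_i^{-1/2}Z_i\sigma_i\|_2^2\le\kappa .$$
Put $Y=\sum_iY_i$. Then, for all $E_1,\dots,E_D\ge0$ with $\sum_jE_j=I$ and all real $y_1,\dots,y_D$,
$$\mathcal E:=\sum_j\operatorname{Tr}E_j(Y-y_j)\sigma(Y-y_j)\ \ge\ C_0^{-D}\kappa^{-(D-1)}\min\big(\kappa,\,1+\max_jy_j^2\big).$$

*Proof.* We test the measurement against a polynomial that vanishes at every $y_j$. In this proof $C$ is absolute and does not depend on $C_0$, which we take large. In particular $D\eta\le1$.

*Hermite polynomials of $Y$.* Work in the Hilbert–Schmidt space, with unit vectors $\Omega_i=\sigma_i^{1/2}$ and $\Omega=\bigotimes_i\Omega_i$. Let sector $k$ be spanned by the products in which $k$ factors are orthogonal to their $\Omega_i$ and the others equal $\Omega_i$. This is the usual toy Fock space decomposition [12].

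Put $\psi_i=Y_i\Omega_i$, which is orthogonal to $\Omega_i$, and $v_i=\|\psi_i\|_2^2\le\eta^2$. Left multiplication by $Y_i$ equals
$$|\psi_i\rangle\langle\Omega_i|+|\Omega_i\rangle\langle\psi_i|+Y_i^\circ,$$
where $Y_i^\circ$ acts on $\Omega_i^\perp$ and has norm at most $\eta$. Summing over $i$ gives $Y=Y^++Y^-+Y^\circ$. On sector $k$, these three parts have norms at most $\sqrt{k+1}$, $\sqrt k$ and $k\eta$. The first bound follows from Cauchy–Schwarz and $\sum_iv_i=1$, and the second follows by taking adjoints. So, for $k\le D$, multiplication by $Y$ has norm at most $3\sqrt{k+1}$ on the sum of the sectors $0,\dots,k$.

Write $Y_U=\prod_{i\in U}Y_i$, and similarly $Z_U$. Define
$$\xi_k=k!\sum_{|U|=k}Y_U\Omega,\qquad W_k=k!\sum_{|U|=k}Z_U .$$
Then $\|\xi_k\|_2^2\le k!$ and $Y^+\xi_k=\xi_{k+1}$. Also
$$Y^-\xi_k=k!\sum_{|U|=k-1}\Big(1-\sum_{i\in U}v_i\Big)Y_U\Omega .$$
Hence $\|Y\xi_k-\xi_{k+1}-k\xi_{k-1}\|_2\le2k\eta\sqrt{k!}$ for $k\le D$.

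The Hermite polynomials obey $\mathrm{He}_{k+1}=x\,\mathrm{He}_k-k\,\mathrm{He}_{k-1}$. The errors $\Delta_k=\|\mathrm{He}_k(Y)\Omega-\xi_k\|_2/\sqrt{k!}$ therefore satisfy
$$\Delta_0=\Delta_1=0,\qquad\Delta_{k+1}\le3\Delta_k+\Delta_{k-1}+2\sqrt k\,\eta,$$
and so $\Delta_k\le C^k\eta$.

Let $\psi=\bigoplus_i\psi_i$ and $z=\bigoplus_iZ_i\Omega_i$, so that $\|\psi\|=1$ and $\|\psi-z\|\le\eta$. Terms with different $U$ are orthogonal, which gives
$$\|\xi_k-W_k\Omega\|_2\le\sqrt{k!}\,\|\psi^{\otimes k}-z^{\otimes k}\|\le\sqrt{k!}\,k2^{k-1}\eta .$$
The vectors $\sigma_i^{-1/2}Z_i\sigma_i$ are also orthogonal to $\Omega_i$, so the terms of $\sigma^{-1/2}W_k\sigma$ are orthogonal as well. We conclude that, for $k<D$,
$$\|(\mathrm{He}_k(Y)-W_k)\Omega\|_2\le C^D\eta\sqrt{k!},\qquad\|\sigma^{-1/2}W_k\sigma\|_2\le\sqrt{k!\,\kappa^k}.\tag{8}$$

*The test polynomial.* Let $r_j=\sqrt D+|y_j|$ and $r=\max_jr_j$. Define
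$$f(x)=\prod_j\frac{x-y_j}{r_j},\qquad f_j(x)=\frac{f(x)}{x-y_j}=\sum_{k<D}f_{jk}\frac{\mathrm{He}_k(x)}{\sqrt{k!}},\qquad T_j=\sum_{k<D}f_{jk}\frac{W_k}{\sqrt{k!}}.$$
A standard Gaussian has $L^{2D}$ norm at most $\sqrt{2D}$. Parseval's identity and Hölder's inequality thus give $(\sum_kf_{jk}^2)^{1/2}\le2^{D/2}/r_j$. The top coefficient is $f_{j,D-1}=\sqrt{(D-1)!}/\prod_ir_i\le1/r$. Multiplication by $Y-y_j$ has norm at most $3r_j$ on the sectors below $D$. So (8) yields
$$\|(Y-y_j)(f_j(Y)-T_j)\Omega\|_2\le C^D\eta,\qquad\|\sigma^{-1/2}T_j\sigma\|_2\le\frac{C^D\kappa^{(D-1)/2}}{\min(r,\sqrt\kappa)}.$$

Since $\sum_jE_j=I$, we can write
$$f(Y)\sigma=\sum_jE_j(Y-y_j)\sigma^{1/2}\cdot\sigma^{-1/2}T_j\sigma+\sum_jE_j(Y-y_j)(f_j(Y)-T_j)\Omega\cdot\sigma^{1/2}.$$
Using $\|MN\|_1\le\|M\|_2\|N\|_2$ and $E_j^2\le E_j\le I$, we obtain
$$\operatorname{Tr}\sigma|f(Y)|\le\|f(Y)\sigma\|_1\le C^D\left(\frac{\sqrt{\mathcal E}\,\kappa^{(D-1)/2}}{\min(r,\sqrt\kappa)}+\eta\right).\tag{9}$$

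*Anticoncentration.* For $x$ uniform on $[-\sqrt D,\sqrt D]$, each variable $\ln(r_j/|x-y_j|)$ is nonnegative and has mean at most $1+\ln2<2$. By Markov's inequality, $|f|\ge e^{-4D}$ on at least half of this interval. The subset where this holds is a union of at most $D+1$ intervals, and its standard Gaussian measure is at least $\frac12e^{-D/2}$.

In the state $\sigma$, the law of $Y$ is that of a sum of independent centered variables, bounded by $\eta$ and of total variance one. By the Berry–Esseen theorem, its distribution function is within $C\eta$ of the Gaussian one. For large $C_0$, the left side of (9) is therefore at least $\frac14e^{-9D/2}$, and the term $C^D\eta$ is at most half of this. Since $r^2\ge1+\max_jy_j^2$, the claim follows. ∎

## IV. The converse via multi-level comparisons

Fix any $D$-level scheme and write $\rho_h^\pm=\rho_h\pm A_h$. Let $S_h,F_h,G_h,J_h$ be as in Definition 2. For $h\ge h_0$ these pairs are deep. Lemmas 2 and 3 give, for some $C_1\ge1$,
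$$F_h\le G_h\le C_1t,\qquad F_{h+1}\le(1+Ct)F_h .\tag{10}$$

We first show that a block of levels which loses little information must measure a sum of scores accurately. Fix $h\ge h_0$ and $1\le\ell\le1/t$. Let $(\omega,B)$ be the pair formed by the $d^\ell$ messages of height $h$ below a vertex of height $h+\ell$, indexed by the spin of that vertex. Put
$$\Lambda=\theta^\ell\sum_uS_u,$$
where $S_u$ is $S_h$ acting on message $u$.

Extend $S_{h+\ell}$ by zero to $\mathbb C^D$, and let $x_1,\dots,x_D$ be its eigenvalues. Running the $\ell$ levels and then measuring in an eigenbasis of $S_{h+\ell}$ defines a measurement $E_1,\dots,E_D$ on the $d^\ell$ messages.

**Lemma 4.** In this setting,
$$\sum_j\operatorname{Tr}E_j(\Lambda-x_j)\omega(\Lambda-x_j)\le2(F_h-F_{h+\ell})+C\ell tF_h .$$

*Proof.* Let $S_*$ and $F_*$ belong to $(\omega,B)$. Applying Lemma 3 $\ell$ times gives $F_*\le(1+C\ell t)F_h$. Since $\omega\circ S_*=B$, expanding gives
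$$\sum_j\operatorname{Tr}E_j(S_*-x_j)\omega(S_*-x_j)=F_*-F_{h+\ell}.$$

Given the spins $X_u$ at height $h$, the messages are in a product state and $S_u$ has mean $X_uF_h$. For each $u$ we have $\sum_v\mathbb EX_uX_v\le(\ell+1)\lambda^\ell$. Hence
$$\operatorname{Tr}B\Lambda=\lambda^\ell F_h,\qquad\operatorname{Tr}\omega\Lambda^2\le\lambda^\ell F_h+(\ell+1)\lambda^{2\ell}F_h^2 .$$
As $1\le\lambda^\ell\le e$ and $F_h\le C_1t$, it follows that
$$\operatorname{Tr}\omega(\Lambda-S_*)^2=F_*-2\operatorname{Tr}B\Lambda+\operatorname{Tr}\omega\Lambda^2\le C\ell tF_h .$$
The sum in the lemma is $\sum_j\|E_j^{1/2}(\Lambda-x_j)\omega^{1/2}\|_2^2$. Split $\Lambda-x_j=(S_*-x_j)+(\Lambda-S_*)$ and use $\|M+N\|_2^2\le2\|M\|_2^2+2\|N\|_2^2$. ∎

Let $K$ be a large constant, on which the other constants will not depend. We fix $K$ in terms of $d$ and then take $t$ small. Put
$$\nu=t^{-1/(D-1)},\qquad F_\circ=Kt/\nu=Kt^{D/(D-1)}\ge t^2 .$$
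If $\nu\le K/C_1$, then (10) already gives $F_h\le F_\circ$ for $h\ge h_0$. We may therefore assume
$$\nu>K/C_1\ge e,\tag{11}$$
which implies $D-1\le\ln(1/t)$.

The length of a block is adapted to the size of the score. For $h\ge h_0$ with $F_h\ge F_\circ$, define
$$R_h=\|S_h\|/\sqrt{F_h}\in[1,1/t],\qquad\ell(h)=\lceil C_2(D+\ln R_h)\rceil .$$
The absolute constant $C_2$ is chosen so that $4(3/4)^{\ell(h)}R_h\le\eta$, with $\eta$ as in Proposition 2. Since $\ln(1/t)=(D-1)\ln\nu\le D\sqrt\nu$, we have
$$\ell(h)\le C\ln(1/t),\qquad\ell(h)\le CD\min(R_h,\sqrt\nu).\tag{12}$$

A large score forces a long block. The next lemma shows that the preceding block has already paid for this length.

**Lemma 5.** Assume (11). Let $h\ge h_0$ with $F_h\ge F_\circ$, put $h'=h+\ell(h)$, and suppose that $F_{h'}\ge F_\circ$. Then
$$\ln\frac{F_h}{F_{h'}}\ge c\sqrt K\,t\,\ell(h')-Ct\,\ell(h).$$

*Proof.* If $F_{h'}<F_h/2$, the claim follows from the first bound in (12) for small $t$. So assume $F_{h'}\ge F_h/2$. We drop the index $h$ and write $\ell=\ell(h)$.

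Condition on the spins at height $h+1$. The messages of height $h$ are then in the product state $\sigma=\bigotimes_u\sigma_u$, where $\sigma_u=\rho+s_u\theta A$ and $s_u$ is the spin of the parent of $u$. The state $\omega$ is the average of these products. We restrict each factor to the support of $\rho$, where $\frac14\rho\le\sigma_u\le2\rho$.

In the state $\sigma_u$, the score has mean $s_u\theta F$. Its variance is $\min_x\operatorname{Tr}\sigma_u(S-x)^2\in[F/4,2F]$. Thus the variance $w^2$ of $\Lambda$ in the state $\sigma$ lies in $[\lambda^\ell F/4,\,2\lambda^\ell F]$. Define
$$Y_u=\frac{\theta^\ell}w(S-s_u\theta F),\qquad Z_u=\frac{\theta^\ell}wS\rho\,\sigma_u^{-1}.$$

We check the hypotheses of Proposition 2. Both operators have mean zero in $\sigma_u$, and the variances of the $Y_u$ sum to one. Also $\|Y_u\|\le4\theta^\ell R_h\le\eta$. Next,
$$(Y_u-Z_u)\sigma_u^{1/2}=\frac{s_u\theta^{\ell+1}}w\big(SA\sigma_u^{-1/2}-F\sigma_u^{1/2}\big).$$
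The bracket is the component of $SA\sigma_u^{-1/2}$ orthogonal to $\sigma_u^{1/2}$, so its squared norm is at most $4J$. By Lemma 2 and (11), for large $K$,
$$\sum_u\|(Y_u-Z_u)\sigma_u^{1/2}\|_2^2\le\frac{16J}F\le\frac{Ct}{\sqrt{F_\circ}}=\frac{C}{\sqrt{K\nu^{D-2}}}\le C\Big(\frac{C_1}K\Big)^{(D-1)/2}\le\eta^2 .$$
Finally, $S\rho=2A-\rho S$ gives $\|\rho^{-1/2}S\rho\|_2\le2\sqrt G+\sqrt F\le3\sqrt G$. Hence
$$\sum_u\|\sigma_u^{-1/2}Z_u\sigma_u\|_2^2\le\frac{144\,G}F\le\kappa:=\frac{144\,C_1\nu}K,$$
and $\kappa\ge1$ by (11).

We have $\Lambda-x_j=w(Y-y_j)$ with $y_j=(x_j-\operatorname{Tr}\sigma\Lambda)/w$. Since $\operatorname{Tr}\rho_{h'}S_{h'}=0$, the $x_j$ span an interval of length at least $\|S_{h'}\|$. Thus $\max_j|y_j|\ge\|S_{h'}\|/(2w)\ge cR_{h'}$. By (12),
$$\min\big(\kappa,1+\max_jy_j^2\big)\ge c\min(\sqrt\kappa,R_{h'})\ge\frac{c\,\ell(h')}{D\sqrt K}.$$

Apply Proposition 2, using $\kappa^{-(D-1)}=(K/144C_1)^{D-1}\,t$, and average over the spins. This gives
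$$\frac1F\sum_j\operatorname{Tr}E_j(\Lambda-x_j)\omega(\Lambda-x_j)\ge C^{-D}K^{D-3/2}\,t\,\ell(h')\ge c\sqrt K\,t\,\ell(h')$$
for large $K$, uniformly in $D\ge2$. By Lemma 4, the left side is at most $2(1-F_{h'}/F_h)+Ct\ell$. Since $1-x\le\ln(1/x)$, the claim follows. ∎

**Proposition 3.** For all small $t$ there is $H_0=H_0(d,t)$ such that, for every $D\ge2$, every $D$-level scheme of depth $H\ge H_0$ satisfies $F_H\le Ct^{D/(D-1)}$.

*Proof.* As noted above, we may assume (11). Let $T=\lceil1/t\rceil$. By (10) there is a constant $C_3$ such that $F_{h'}\le C_3F_h$ whenever $h_0\le h\le h'\le h+T$. We claim that
$$H-T\ge h_0\ \text{ and }\ F_H\ge C_3F_\circ\quad\Longrightarrow\quad F_{H-T}\ge2F_H .\tag{13}$$

Under these hypotheses, $F_h\ge F_\circ$ throughout $[H-T,H]$. Set $h_1=H-T$ and $h_{i+1}=h_i+\ell(h_i)$, and let $h_n$ be the last term not exceeding $H$. Then
$$\sum_{i=1}^{n-1}\ell(h_i)\le T,\qquad\sum_{i=2}^n\ell(h_i)\ge T-\ell(h_1)\ge T/2 .$$
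Sum Lemma 5 over the blocks and use $F_H\le C_3F_{h_n}$. We get
$$\ln\frac{F_{H-T}}{F_H}\ge\tfrac12c\sqrt K-C,$$
which exceeds $\ln2$ once $K$ is large. This proves (13).

If $F_H\ge C_3F_\circ$, iterating (13) gives $F_{H-kT}\ge2^kt^2$ as long as $H-kT\ge h_0$. Since $F\le1$ for every pair, this is impossible when $H\ge h_0+T(2\log_2(1/t)+2)$. ∎

By Lemma 2, the advantage at the root is $\frac12\|A_H\|_1\le\frac12\sqrt{F_H}$. Propositions 1 and 3 therefore prove Theorem 1.

**Remark 2.** The same bounds give the exponent of mutual information. Any measurement at the root yields at most $F_H$ bits about $X_0$. This is because mutual information in bits with a uniform spin is at most the $\chi^2$-information, and measuring cannot increase $F$. Conversely, by Fano's inequality an advantage $a$ yields at least $2a^2/\ln2$ bits. The best limiting mutual information between $X_0$ and a measurement outcome is thus $\Theta(\tau^{D/(D-1)})$, compared with $\Theta(\tau)$ when memory is unrestricted [4].

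**Remark 3.** We have not determined the leading constants. The converse uses the assumption that vertices of the same height apply the same channel, and we do not know whether vertex-dependent rules can improve the order.
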